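\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Robust Gradient Estimation\\ under Agnostic Corrupted Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few corrupted targets can move the average gradient of a mini-batch arbitrarily far. Liu, Sun, Wang, Tan and Zhou showed that discarding the points with the largest loss-layer gradients limits the error to $\mathcal{O}(\epsilon\sqrt q)$, where $\epsilon$ is the corruption rate and $q$ is the output dimension. We prove their theorem, with the same explicit constant, in a few lines and without auxiliary results. The proof overwrites every discarded gradient with the estimate itself. This preserves the mean and restores the batch size, so the clean and filtered batches can be compared row by row. We also deduce the accompanying convergence guarantee and show that the constant is sharp.
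\end{abstract}

\section{Introduction}
Training targets are often unreliable, and a learner seldom knows how they were damaged. Gradient methods are exposed to such damage because a single large term can dominate an average. One therefore wants a gradient estimate that stays accurate whatever values an adversary assigns to an $\epsilon$-fraction of the targets.

\citet{liu2021} gave such an estimate that is cheap enough for deep networks. Their algorithm, PRL(L), ranks the points of a mini-batch by the norm of the gradient at the loss layer, drops the top $\epsilon$-fraction, and averages the remaining parameter gradients. Their main result (their Theorem~2) bounds the distance to the clean average gradient by $\mathcal{O}(\epsilon\sqrt q)$. The explicit bound in their proof is $4\epsilon Ck$, where $C$ bounds the network Jacobians and $k$ bounds the clean loss-layer gradients. Nearly all the work in that proof comes from comparing two averages of different lengths. Even a point that is neither corrupted nor dropped contributes an error term, because its weight changes.

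This paper removes that work. Instead of deleting a dropped gradient, we \emph{replace it by the mean of the retained ones}. The estimate is unchanged, the two averages now have the same length, and all untouched points cancel exactly. At most a $2\epsilon$-fraction of the terms remain, each of norm at most $2Ck$, which gives $4\epsilon Ck$. The algorithm and the theorem belong to \citet{liu2021}; our contribution is the proof.

\section{Background}
Filtering suspicious points is a standard defense against corrupted data. \citet{shen2019} filter by loss value, and \citet{diakonikolas2019} filter along the top singular vector of the centered gradient matrix. Filtering by gradient norm was studied in Byzantine distributed learning by \citet{gupta2019} and \citet{gupta2020}, and later by \citet{zhou2022}. Norm filters rest on the observation that, once enough points are dropped, no survivor has a larger norm than the largest honest point. \citet{liu2021} use this observation at the loss layer, and it is also the first step of our proof.

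A second line of work asks how far a mean can move when part of the data changes. \citet{steinhardt2018} note that a set of diameter $\rho$ admits robust mean estimation with error $\mathcal{O}(\epsilon\rho)$, and they compare the means of two large sets through the mean of their intersection. It is also classical that the means of two distributions on a bounded set differ by at most its diameter times their total variation distance, as follows from maximal coupling \citep[Chapter~4]{levin2017}. Our last step is an elementary case of this principle. The device that makes it directly applicable is mean imputation: filling missing entries with the observed mean does not change that mean \citep{little2002}. We claim neither fact as new. We are not aware of an earlier proof of the theorem that combines them, or of any published proof other than the original.

Lower bounds in robust estimation usually come from two clean data sets that the adversary can make identical. We use this standard argument as well. For related lower bounds under label poisoning in distributed learning, see \citet{peng2024}.

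\section{Methodology}
We work in the setting of \citet{liu2021}. A model $f(x,\theta)\in\R^q$ with parameter $\theta\in\R^d$ is trained with a loss $\mathcal{L}(y,f)$. An adversary who knows the data and the algorithm replaces some targets by arbitrary values and leaves the inputs alone. Gradients are row vectors and $\norm{\cdot}$ is the Euclidean norm. Complete proofs are in the Appendix.

\subsection{Robust Gradient Estimation for Corrupted Supervision}
Fix $\theta$ and a mini-batch of $m$ points. For point $i$, let $W_i\in\R^{q\times d}$ be the Jacobian of $f(x_i,\theta)$ in $\theta$. Let $\alpha_i\in\R^q$ and $\delta_i\in\R^q$ be the gradients of the loss with respect to the model output, computed from the clean target and the observed target respectively. Thus $\delta_i=\alpha_i$ whenever $i$ is uncorrupted. By the chain rule, the clean and observed parameter gradients are
\[
g_i=\alpha_iW_i,\qquad \tilde g_i=\delta_iW_i .
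\]

\begin{problem}[Robust Gradient Estimation]\label{prob}
Let $0\le\epsilon<1$. An unknown set of $b\le\epsilon m$ points is corrupted. From the observed pairs $(\delta_i,W_i)$, estimate the clean mean $\mu=\frac1m\sum_{i=1}^m g_i$.
\end{problem}

\begin{definition}[The PRL(L) estimate of \citealp{liu2021}]
Given an integer $0\le r<m$, discard the $r$ points with the largest $\norm{\delta_i}$, breaking ties arbitrarily. The estimate $\hat\mu$ is the mean of $\tilde g_i$ over the $m-r$ retained points.
\end{definition}

\begin{assumption}[Bounded clean gradients]\label{asm:bounded}
For every $i$, $\norm{W_i}_{op}\le C$ and $\norm{\alpha_i}\le k$.
\end{assumption}

These are the constants of the original analysis, which takes $k=\max_i\norm{\alpha_i}$. Nothing is assumed about the corrupted $\delta_i$.

\begin{theorem}[Gradient Estimation Error]\label{thm}
In Problem~\ref{prob}, under Assumption~\ref{asm:bounded}, every choice of $r$ with $b\le r<m$ gives
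\[
\norm{\mu-\hat\mu}\le 2Ck\,\frac{b+r}{m}.
\]
In particular, discarding an $\epsilon$-fraction, $r=\lfloor\epsilon m\rfloor$, gives $\norm{\mu-\hat\mu}\le4\epsilon Ck$.
\end{theorem}

Once the discarded gradients are overwritten with $\hat\mu$, at most $b+r$ rows differ from the clean batch, and all rows lie in a ball of diameter $2Ck$. Appendix~\ref{app:thm} writes this out.

\begin{remark}
Theorem~2 of \citet{liu2021} writes $4\epsilon Ck$ as $\mathcal{O}(\epsilon\sqrt q)$, since $C$ is a constant and $k$ is the norm of a vector with $q$ entries. Precisely, if the entries of the $\alpha_i$ have absolute value at most $B$, we may take $k=B\sqrt q$ and obtain $\norm{\mu-\hat\mu}\le 4BC\epsilon\sqrt q$. Some such normalization is necessary, because scaling all $\alpha_i$ and $\delta_i$ scales the error. For a larger dropping ratio $\tau=r/m\ge\epsilon$, Theorem~\ref{thm} gives $2(\epsilon+\tau)Ck$.
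\end{remark}

\subsection{Stochastic Gradient Descent with the Filtered Gradient}
Let $\phi$ be the average clean loss over $N$ data points, at most $\epsilon N$ of which are corrupted. PRL(L) iterates $\theta_{t+1}=\theta_t-\gamma\hat\mu_t$, where $\hat\mu_t$ is the estimate at $\theta_t$ from a random mini-batch, with $r=\lfloor\epsilon m\rfloor$.

\begin{assumption}[Smoothness and unbiased sampling]\label{asm:sgd}
The gap $F=\phi(\theta_0)-\inf\phi$ is finite, and there is $L>0$ with
$\phi(\theta')\le\phi(\theta)+\langle\nabla\phi(\theta),\theta'-\theta\rangle+\frac L2\norm{\theta'-\theta}^2$ for all $\theta,\theta'$. Given the past, each data point enters the next mini-batch with probability $m/N$.
\end{assumption}

\begin{corollary}[Robust Optimization]\label{cor}
Suppose that Assumption~\ref{asm:sgd} holds and that Assumption~\ref{asm:bounded} holds at every iterate. Suppose also that either \emph{(a)} every mini-batch has at most $\epsilon m$ corrupted points, or \emph{(b)} $\norm{\delta_i}\le k$ for all points at every iterate. Then, with $\gamma=T^{-1/2}$,
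\[
\min_{0\le t<T}\E\norm{\nabla\phi(\theta_t)}^2\le(4\epsilon Ck)^2+\frac{2F+LC^2k^2}{\sqrt T}.
\]
\end{corollary}

For $\epsilon>0$, $k=B\sqrt q$ and large $T$, Jensen's inequality gives $\min_t\E\norm{\nabla\phi(\theta_t)}=\mathcal{O}(\epsilon\sqrt q)$, the conclusion of Corollary~2 of \citet{liu2021}. Their deduction applies the estimation theorem to each mini-batch, so it uses (a) implicitly. A uniformly sampled mini-batch need not satisfy (a), and case (b) covers such sampling when the observed loss-layer gradients are bounded. For example, (b) holds with $k=\sqrt2$ for softmax cross entropy, where the gradient in the logits is a difference of two probability vectors.

\subsection{Tightness of the Error Bound}
\citet{liu2021} ask whether their rate in $\epsilon$ can be improved. For gradient estimation it cannot, and the short proof loses nothing in the constant.

\begin{proposition}[Lower Bounds]\label{prop}
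Let $C,k>0$, let $q,d\ge1$, and let $r=\epsilon m$ be an integer with $1\le r\le m/2$. Over instances of Problem~\ref{prob} satisfying Assumption~\ref{asm:bounded}, the supremum of the error is exactly $4\epsilon Ck$ for PRL(L), and at least $2\epsilon Ck$ for any estimator. Both claims remain true if the entries of all $\alpha_i$ must have absolute value at most $k/\sqrt q$.
\end{proposition}

\subsection{Comparison against Other Proofs}
The original proof first treats an arbitrary filter. It separates the gradients into four classes: clean and retained, clean and discarded, clean but replaced by the adversary, and corrupted and retained. After bringing the two means to a common denominator, it bounds the four sums. The result is an affine function of the unknown size of the first class. The proof finds the sign of the slope using $\epsilon<1/2$, substitutes the extreme size, and arrives at
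\[
\norm{\mu-\hat\mu}\le Ck\,\frac{3\epsilon-4\epsilon^2}{1-\epsilon}+Cv\,\frac{\epsilon}{1-\epsilon},
\]
where $v$ bounds the retained $\norm{\delta_i}$. This is Lemma~1 of \citet{liu2021}. The theorem then follows from $v\le k$ and a cancellation of $1-\epsilon$. Our proof keeps the observation $v\le k$ and dispenses with the lemma. It has one sum, no reweighting and no extremal problem.

The general arguments of Section~2 can also be tried on this problem. Passing through the mean of the retained clean points, in the manner of \citet{steinhardt2018}, takes two comparisons, and adding their bounds gives the weaker $(4\epsilon+\frac{2\epsilon}{1-\epsilon})Ck$. The total variation inequality does give $4\epsilon Ck$. That route must bound the overlap of two empirical measures with different weights, and then construct a coupling or decompose their difference. After imputation, both steps are replaced by pairing row $i$ with row $i$. Finally, Theorem~1 of \citet{zhou2022} does not give the linear rate. Its bound contains the largest deviation of an honest gradient from the target, which need not vanish with $\epsilon$.

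\section{Conclusion}
The filtered gradient of PRL(L) is the ordinary mean of a full-size bounded batch that agrees with the clean batch outside a $2\epsilon$-fraction of its rows. The guarantee of \citet{liu2021}, with its sharp constant, follows from this fact and the triangle inequality. Our lower bounds concern a single gradient estimate in the worst case. They leave open whether additional structure in a network permits a smaller error at the end of training.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
At most $b\le r$ points have $\norm{\delta_i}>k$, so all such points are discarded. Hence the ball $\{z:\norm z\le Ck\}$, which contains every $g_i$, also contains every retained $\tilde g_i$ and their mean $\hat\mu$. Put
\[
h_i=\begin{cases}\tilde g_i&\text{if $i$ is retained,}\\ \hat\mu&\text{if $i$ is discarded.}\end{cases}
\]
The $h_i$ lie in the ball and have mean $\hat\mu$, and $h_i=g_i$ unless $i$ is corrupted or discarded. Therefore
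\[
\norm{\mu-\hat\mu}\le\frac1m\sum_{i=1}^m\norm{g_i-h_i}\le\frac{b+r}{m}\cdot2Ck .
\]
For $r=\lfloor\epsilon m\rfloor$ we have $b\le r\le\epsilon m$, so this is at most $4\epsilon Ck$. \qed

\subsection{Proof of Corollary~\ref{cor}}
We follow the usual descent argument for biased gradients; see, e.g., \citet{ajalloeian2020}. Let $\mu_t$ be the clean mean of mini-batch $t$, let $b_t$ be its number of corrupted points, and let $\E_t$ denote expectation given the past. Unbiased sampling gives $\E_t\mu_t=\nabla\phi(\theta_t)$ and $\E_tb_t\le\epsilon m$.

The proof of Theorem~\ref{thm} uses $b\le r$ only to ensure that retained points satisfy $\norm{\delta_i}\le k$. So under either (a) or (b) it gives $\norm{\hat\mu_t}\le Ck$ and $\norm{\hat\mu_t-\mu_t}\le2Ck(b_t+r)/m$. Taking expectations,
\[
\norm{\E_t\hat\mu_t-\nabla\phi(\theta_t)}\le\zeta:=4\epsilon Ck .
\]
By smoothness and the inequality $2\langle x,y\rangle\ge\norm x^2-\norm{x-y}^2$,
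\begin{align*}
\E_t\phi(\theta_{t+1})
&\le\phi(\theta_t)-\gamma\langle\nabla\phi(\theta_t),\E_t\hat\mu_t\rangle+\tfrac12L\gamma^2C^2k^2\\
&\le\phi(\theta_t)-\tfrac\gamma2\norm{\nabla\phi(\theta_t)}^2+\tfrac\gamma2\zeta^2+\tfrac12L\gamma^2C^2k^2 .
\end{align*}
Take full expectations, sum over $0\le t<T$ and divide by $\gamma T/2$ to obtain
\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla\phi(\theta_t)}^2\le\zeta^2+\frac{2F}{\gamma T}+\gamma LC^2k^2 .
\]
Setting $\gamma=T^{-1/2}$ proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop}}
Let $u=(1,\dots,1)/\sqrt q\in\R^q$, let $e\in\R^d$ be a unit vector, and set $W_i=Cu^{\top}e$ for all $i$. Then $\norm{W_i}_{op}=C$, and a loss-layer gradient $au$ produces the parameter gradient $Cae$. We specify only the scalars $a\in[-k,k]$, so all entries have absolute value at most $k/\sqrt q$. Any such values arise from a linear model with squared loss and suitable targets.

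For PRL(L), fix $0<k'<k$. Give $2r$ points the clean value $k$ and all others the clean value $-k'$. The adversary changes $r$ of the values $k$ to $-k'$, and the filter discards the other $r$. Then $\hat\mu=-Ck'e$ and $\mu=C(2\epsilon k-(1-2\epsilon)k')e$. The error is $2\epsilon C(k+k')$, which tends to $4\epsilon Ck$ as $k'\to k$. Theorem~\ref{thm} gives the matching upper bound.

For an arbitrary estimator, let the observed values be $k$ on $r$ points, $-k$ on $r$ further points, and $0$ elsewhere. This observation arises by $r$ corruptions from the clean batch in which those $2r$ points all have value $k$, and also from the one in which they all have value $-k$. The two clean means are $\pm2\epsilon Cke$, so any output is at distance at least $2\epsilon Ck$ from one of them. \qed

\end{document}
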